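# When Can Guess & Check Replace Gradient Descent? Volume and Norm in Wide Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

According to the volume hypothesis, a neural network needs no special optimizer to generalize. It is enough to draw weights at random until the training data is fit, a procedure called Guess & Check (G&C). Alexander et al. proved that in wide matrix factorization G&C fails where gradient descent succeeds, but their comparison gives the two methods different weight distributions. In this paper we determine what G&C can recover when its Gaussian prior may have *any* variance. We treat linear factorizations of every depth $d$, every width above a linear threshold, and ground truth of every rank. Apart from ties and one degenerate case, G&C can recover the ground truth if and only if minimizing the Schatten-$2/d$ quasi-norm does. As a consequence, the known separation disappears when both methods use the same distribution. We then prove a separation that survives tuning. In rank one $m\times m$ matrix completion, gradient descent succeeds with $O(m\log m)$ random entries, while G&C can need $\Omega(m^2)$ entries just to beat the zero matrix, however its variance, width and fitting threshold are chosen. Our main tool is a two-sided, non-asymptotic estimate for the density of a product of Gaussian matrices, valid at every matrix.

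## 1 Introduction

An overparameterized neural network has many weight settings that fit its training data, and gradient descent tends to find one that generalizes. The usual explanation credits an implicit bias of the optimizer. The *volume hypothesis* [13] credits the architecture instead. It asserts that most weight settings that fit the data generalize, so that gradient descent could be replaced by *Guess & Check* (G&C), i.e., by sampling from a prior distribution conditioned on fitting the data. Experiments have pointed in both directions [13, 25, 28].

Alexander et al. [2] studied the question rigorously in matrix factorization. They showed that as the width $k$ grows, G&C becomes no better than chance, in a setting where gradient descent is known to succeed [32]. From this they concluded that wide factorizations need gradient descent.

The two results they compare concern different distributions. The failure of G&C is proved for a variance parameter that stays fixed as $k\to\infty$. The success of gradient descent requires that parameter to be $O(k^{-27/2})$. Gradient descent is itself very sensitive to this scale [35]. The comparison therefore leaves open whether the advantage comes from the optimizer or from the smaller weights.

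We settle this question for wide linear factorizations with Gaussian priors.

Our first contribution is a characterization of what G&C can recover when its variance, width and fitting threshold are all chosen optimally. If the ground truth uniquely minimizes the Schatten-$2/d$ quasi-norm among the matrices that fit the data, then G&C recovers it. If it is not a minimizer, then under a mild non-degeneracy condition no choice of these parameters makes G&C concentrate on it. In particular, under the standard restricted isometry assumption, G&C succeeds once it is given the distribution that [2] gives to gradient descent.

Our second contribution is a separation that holds at every prior scale. Gradient descent on a depth two factorization completes every rank one matrix with non-zero entries whenever the observations determine that matrix. G&C does not. It fails to recover exactly even with Gaussian factors and uniformly random observations. On other natural instances it needs a constant fraction of all entries to improve on the zero matrix, at any fixed depth, while gradient descent needs $O(m\log m)$ or even $2m-1$ entries. The same lower bounds hold for Gibbs posteriors at every temperature.

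Thus, in wide matrix factorization, volume accounts for the exact recovery that weight norm minimization accounts for, and gradient descent can do more.

### 1.1 Paper Organization

Section 2 surveys related work and Section 3 defines the setting. Section 4 states the results with proof sketches. Section 5 lists limitations and Section 6 concludes. Complete proofs are in Appendices A–D.

## 2 Related Work

Empirical support for the volume hypothesis, and for the related view of gradient descent as a Bayesian sampler, appears in [13, 24]. Gaps between sampling and gradient descent are reported in [25, 28]. Theoretical guarantees for random interpolators are available when a small teacher network exists [7, 23]. For linear classifiers, Chen and El Alaoui [12] find that a typical interpolator is often worse than gradient descent. The closest work to ours is that of Alexander et al. [2], whose setting we adopt. Besides their result on width, they prove that G&C with a normalized prior learns rank one matrices as depth tends to infinity at fixed width.

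Bayesian deep linear networks have been analyzed through exact formulas [18] and through mixtures of Gaussians built from triangular random matrices [5, 6]. Our proof starts from the latter representation. Minimizing the weight norm of a factorization is known to amount to minimizing a Schatten quasi-norm [14, 33], so Laplace's method suggests that a very small prior behaves similarly. Segert and Wycoff [30] derive such asymptotics for a product of two square Gaussian matrices. Large deviation principles at infinite width appear in [5, 27]. Each of these describes a particular limit. To rule out every prior we need an estimate that is uniform in the width, the scale and the matrix.

Gunasekar et al. [17] conjectured that gradient descent on matrix factorization minimizes the nuclear norm. This was questioned in [3] and refuted in [20, 29]. Our characterization links the volume hypothesis to that debate. In matrix completion, gradient descent from small initialization is known to succeed under incoherence and random sampling [19, 21]. Bai et al. [4] observed that connectivity of the observations governs its bias. Positive rank one problems have a benign landscape on general graphs [15, 22]. Our Theorem 3 combines that idea with the spectral alignment phase identified in [20, 34].

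## 3 Preliminaries

### 3.1 Notation

We work with $m\times m'$ matrices and assume $m\le m'$. The other case follows by transposition. The singular values of $W$ are $s_1(W)\ge\dots\ge s_m(W)$. For a depth $d\ge2$, put
$$t_i(W):=s_i(W)^{2/d},\qquad R(W):=\sum_{i=1}^m t_i(W).$$
Minimizing $R$ is the same as minimizing the Schatten-$2/d$ quasi-norm, which is the nuclear norm when $d=2$. We will use the concave Mirsky inequality [16, 36]: for all $W,W'$,
$$\sum_i|t_i(W)-t_i(W')|\le R(W-W').\tag{1}$$

### 3.2 Low Rank Matrix Sensing

A ground truth matrix $W^*$ of rank $r\ge1$ is observed through the map $\mathcal A(W)=(\langle A_i,W\rangle)_{i=1}^n$, where $n<mm'$. Let $\mathcal K=\ker\mathcal A$, let $N=\dim\mathcal K$, and let $P_{\mathcal K}$ be the orthogonal projection onto $\mathcal K$. The training and generalization losses of [2] are
$$\mathcal L_{\rm train}(W)=\tfrac1n\|\mathcal A(W-W^*)\|_2^2,\qquad \mathcal L_{\rm gen}(W)=\tfrac1N\|P_{\mathcal K}(W-W^*)\|_F^2 .$$
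Both are small exactly when $\|W-W^*\|_F$ is small, so we measure success by this distance.

The map $\mathcal A$ has the *restricted isometry property* (RIP) of order $2r$ with constant $c$ if $(1-c)\|W\|_F^2\le\|\mathcal A(W)\|_2^2\le(1+c)\|W\|_F^2$ for all $W$ of rank at most $2r$.

In *matrix completion*, $\mathcal A$ lists the entries in a set $\Omega$, and $P_\Omega$ sets all other entries to zero. We view $\Omega$ as the edge set of a bipartite graph on all $m+m'$ rows and columns.

### 3.3 Matrix Factorization

A factorization of depth $d$ and width $k$ is $W=W_d\cdots W_1$. Here $W_1$ is $k\times m'$, $W_d$ is $m\times k$, and the other factors are $k\times k$. For $k\ge m$, the least value of $\sum_j\|W_j\|_F^2$ among factorizations of $W$ is $d\,R(W)$ [14].

**Definition 1.** The factorization is *wide* if $k\ge2(m+m'+2d)$.

We write $\mathcal P$ for the Kaiming Gaussian distribution with variance parameter $\nu>0$. Under $\mathcal P$ all weights are independent centered Gaussians, of variance $\nu/m'$ in $W_1$ and $\nu/k$ in the other factors.

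### 3.4 Gradient Descent

Gradient descent with step size $\eta$ draws its initial weights from $\mathcal P$. It then repeats the simultaneous updates $W_j\leftarrow W_j-\eta\,\partial\mathcal L_{\rm train}/\partial W_j$.

### 3.5 Guess & Check

G&C with threshold $\epsilon>0$ returns a draw from the posterior $\mathcal P_\epsilon:=\mathcal P(\,\cdot\mid\mathcal L_{\rm train}<\epsilon)$.

**Definition 2.** The *best attainable volume* at depth $d$ and accuracy $\delta$ is
$$V_d(\delta):=\sup_{k,\nu,\epsilon}\ \mathcal P_\epsilon\big(\|W-W^*\|_F\le\delta\big),$$
where the supremum is over all wide $k$ and all $\nu,\epsilon>0$.

This definition lets the parameters be tuned with full knowledge of $W^*$. An upper bound on $V_d$ also covers three other samplers:

- Gaussian priors with a different variance in each layer, since the law of $W$ depends only on the product of the variances.
- Hierarchical priors on the variances, since their posteriors are mixtures of posteriors $\mathcal P_\epsilon$.
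- Gibbs posteriors at any temperature $T$, which are again such mixtures because $e^{-L/T}=T^{-1}\int_0^\infty\mathbf 1\{L<\epsilon\}e^{-\epsilon/T}d\epsilon$.

## 4 Theoretical Analysis

### 4.1 The Distribution of the Factorized Matrix

Define
$$\alpha:=\nu\,(k/m')^{1/d},\qquad\beta:=\frac{dk}{2\alpha}.$$
For $z>0$, let $g(z)\in(0,1)$ be the unique positive solution of $g\,(g+1/z)^{d-1}=1$. The function $g$ is increasing and tends to $1$ as $z\to\infty$. Moreover,
$$\frac{g(z)}{z^{d-1}}=\big(1+zg(z)\big)^{-(d-1)}\quad\text{is decreasing in $z$ and at most }1.\tag{2}$$

Theorem 1 determines how the prior density responds to each singular value, up to a factor of two in the argument of $g$. It involves no limits and no unspecified constants.

**Theorem 1.** *Suppose the factorization is wide. Under $\mathcal P$, the matrix $W$ has a positive continuous density $f(W)=f(0)e^{-\Psi(W)}$, where $\Psi$ is a symmetric function of $t_1(W),\dots,t_m(W)$. At every point with $t_i>0$,*
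$$\beta\,g(t_i/\alpha)\ \le\ \frac{\partial\Psi}{\partial t_i}\ \le\ \beta\,g(2t_i/\alpha).$$

*Proof sketch (full proof in Appendix A).* We triangularize the factors and integrate out everything except one diagonal entry per layer. The dependence of the density on one singular value $s$ becomes an integral over $d$ positive variables with product $s^2$. The other singular values enter through a weight whose logarithmic derivatives lie in $[0,(m-1)/2]$, regardless of their values. Integration by parts then relates the moments of the $d$ variables. Two applications of Jensen's inequality give the two bounds. ∎

By (2), the prior charges a singular value quadratically when $t_i\ll\alpha$. When $t_i\gg\alpha$ it charges about $\beta t_i$. The large width limit of [2] has $\alpha\to\infty$, so it sees only the quadratic regime.

### 4.2 Tuning the Prior: Volume Is Equivalent to Norm

**Definition 3.** The problem is *non-degenerate* if $r=1$, or if $\operatorname{span}\{A_i\}$ contains no non-zero matrix whose column and row spaces lie in those of $W^*$.

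The second condition holds for almost all measurement matrices when $n\le mm'-r^2$. It excludes cases such as $W^*\in\operatorname{span}\{A_i\}$, where the minimum Frobenius norm solution is already exact.

**Theorem 2.** *Fix a depth $d\ge2$, a ground truth $W^*$ and measurements $\mathcal A$. Consider minimizing $R(W)$ subject to $\mathcal L_{\rm train}(W)=0$.*

*(i) If $W^*$ is the unique minimizer, then $V_d(\delta)=1$ for all $\delta>0$. More precisely, for each $\delta>0$ there are $\epsilon_0,\alpha_0,\gamma>0$ such that*
$$\mathcal P_\epsilon\big(\|W-W^*\|_F>\delta\big)\le e^{-\gamma k/\alpha}\qquad\text{for all wide $k$, all $\alpha\le\alpha_0$ and all $\epsilon\le\epsilon_0$.}$$

*(ii) If $W^*$ is not a minimizer and the problem is non-degenerate, then there is $C>0$ such that $V_d(\delta)\le(C\delta)^N$ for all $\delta>0$.*

*Proof sketch (full proof in Appendix B).* For small $\alpha$, Theorem 1 gives $\Psi\approx\beta R$ uniformly in $k$, which leads to (i). For (ii), we find a ball of fixed radius, centered at a matrix that fits the data, on which the density is everywhere at least as large as near $W^*$. When $\alpha$ is small, the center is a matrix with smaller $R$. Otherwise we move from $W^*$ along a direction in $\mathcal K$ that shrinks its non-zero singular values. This gains at first order. The new singular values lie in the quadratic regime, so they cost only at second order. ∎

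The rate $\delta^N$ is that of a bounded density on the $N$-dimensional space of solutions. In case (ii), therefore, tuning produces no concentration at $W^*$.

**Corollary 1.** *Suppose $\mathcal A$ has the RIP of order $2r$ with a constant below $1/\sqrt2$. Fix $d\ge2$ and $\delta>0$, and let $\epsilon$ be sufficiently small. If $\nu=o(k^{-1/d})$, then $\mathcal P_\epsilon(\|W-W^*\|_F\le\delta)\to1$ as $k\to\infty$.*

The proof is in Appendix B.3. The hypothesis holds with high probability for $O(r(m+m'))$ Gaussian measurements [10]. The variances $\nu=O(k^{-27/2})$ under which [2] invokes the guarantee for gradient descent satisfy the condition of the corollary. On these problems, the gap found in [2] is therefore due to the change of scale.

### 4.3 Matrix Completion: Need for Gradient Descent at Every Scale

Let $W^*=xy^\top$ have no zero entries. If $\Omega$ is disconnected, the observations do not determine $W^*$ even among rank one matrices, since the signs of $x$ and $y$ can be flipped on one component. In every other case gradient descent succeeds, with no incoherence assumption.

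**Theorem 3.** *Let $d=2$, let $W^*$ have rank one and no zero entries, and let $\Omega$ be connected. There is $\eta_0>0$ such that the following holds for all $\eta\in(0,\eta_0]$, all widths $k$ and all $\delta>0$. With probability tending to one as $\nu\to0$, gradient descent converges to a weight setting with zero training loss and $\|W-W^*\|_F\le\delta$.*

*Proof sketch (full proof in Appendix C).* After sign changes, $W^*$ is positive. The iterates leave the origin close to a positive rank one weight setting, aligned with a Perron vector. On such settings gradient descent is an averaging process on the graph $\Omega$, and a maximum principle forces it to reach $W^*$. The Łojasiewicz inequality transfers this conclusion to nearby trajectories. ∎

The next theorem gives three families of problems on which tuning G&C does not close the gap. The first uses the ground truth distribution from the experiments of [2], up to scaling. The third is the structured completion pattern of [8].

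**Theorem 4.** *Let $m=m'\to\infty$ and $W^*=xy^\top$. Consider the following completion problems.*

*(a) Gaussian factors. The vectors $x,y$ are independent standard Gaussians. Each entry is observed independently with probability $p=c\log(m)/m$, for a fixed $c\in(1,2+\sqrt2)$.*

*(b) Power law rows. The vectors $x,y$ have unit norm, $x_i\propto1/i$, and $y$ has no zero entries. Each entry is observed independently with probability $p$, where $2\log(m)/m\le p=o(1)$.*

*(c) Missing block. The vectors $x,y$ have entries $\pm1/\sqrt m$. The first $\ell$ rows and the first $\ell$ columns are observed, where $1\le\ell=o(m)$.*

*With probability tending to one over the problem instance, Theorem 3 applies, so gradient descent recovers $W^*$. With probability tending to one, G&C fails as follows.*

- *In (a), $V_2(\delta)=O(\delta^N)$ as $\delta\to0$.*
- *In (b) and (c), for every fixed $d\ge2$ and $\xi\in(0,1)$,*
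$$V_d(1-\xi)=O(e^{-m}),$$
*with an implied constant depending only on $\xi$.*

*Proof sketch (full proof in Appendix D).* In (a), some row violates the optimality condition for the nuclear norm, so Theorem 2(ii) applies. In (b) and (c), some rows of $W^*$ carry substantial weight while their observed parts carry almost none. If the prior is tight, halving such a row, or combination of rows, preserves the fit and raises the density by more than the volume it loses. If the prior is loose, doubling the unobserved entries gains far more volume than it loses in density. Theorem 1 shows that one of these two cases always occurs. ∎

In (b) and (c), the zero matrix has error $1$. With $o(m^2)$ observations, G&C is thus exponentially unlikely to improve on it by any fixed margin. Gradient descent needs only about $2m\log m$ entries in (b), and $2m-1$ entries in (c).

For $d=2$ the two methods use the same architecture. Since the lower bound covers every variance, it covers the distribution from which gradient descent is initialized.

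## 5 Limitations

First, we treat linear activations and Gaussian priors without normalization. Other priors, such as sparse ones, may behave differently. Second, Definition 1 excludes factorizations whose depth is large relative to their width. That is the regime in which [2] shows that depth helps G&C. Third, Theorem 2 does not cover ties between minimizers, and its part (ii) does not cover degenerate problems. Fourth, Theorem 3 concerns depth two and rank one. It gives no rate, and the variance it needs depends on the instance and the width. Finally, Theorem 4(a) rules out exact recovery only. A constant relative error is established in (b) and (c).

## 6 Conclusion

We determined when Gaussian G&C can recover a matrix through a wide factorization. Outside ties and degenerate cases, it can do so precisely when weight norm minimization can. The volume hypothesis therefore holds under the RIP for suitably small priors. It fails for every Gaussian prior on simple completion problems that gradient descent solves from the fewest possible observations.

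These results suggest that comparisons between sampling and gradient descent should vary the scale of the prior and include minimum norm interpolation as a baseline. Whether volume and norm remain equivalent in wide non-linear networks is an open question.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

[2] Y. Alexander, Y. Slutzky, Y. Ran-Milo, N. Cohen. Do neural networks need gradient descent to generalize? A theoretical study. *NeurIPS*, 2025. arXiv:2506.03931.

[3] S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. *NeurIPS*, 2019.

[4] Z. Bai, J. Zhao, Y. Zhang. Connectivity shapes implicit regularization in matrix factorization models for matrix completion. *NeurIPS*, 2024.

[5] F. Bassetti, M. Gherardi, A. Ingrosso, M. Pastore, P. Rotondo. Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers. *JMLR*, 2025.

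[6] F. Bassetti, L. Ladelli, P. Rotondo. Proportional infinite-width infinite-depth limit for deep linear neural networks. arXiv:2411.15267.

[7] G. Buzaglo et al. How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. *ICML*, 2024.

[8] T. Cai, T. T. Cai, A. Zhang. Structured matrix completion with applications to genomic data integration. *JASA*, 2016.

[9] T. T. Cai, A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory*, 2014.

[10] E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.

[11] E. Candès, T. Tao. The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2010.

[12] A. Y. Chen, A. El Alaoui. How abundant are good interpolators? arXiv:2606.06469.

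[13] P. Chiang et al. Loss landscapes are all you need: neural network generalization can be explained without the implicit bias of gradient descent. *ICLR*, 2023.

[14] Z. Dai, M. Karzand, N. Srebro. Representation costs of linear neural networks: analysis and design. *NeurIPS*, 2021.

[15] S. Fattahi, S. Sojoudi. Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. *JMLR*, 2020.

[16] S. Foucart. Concave Mirsky inequality and low-rank recovery. *SIAM J. Matrix Anal. Appl.*, 2018.

[17] S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. *NeurIPS*, 2017.

[18] B. Hanin, A. Zlokapa. Bayesian interpolation with deep linear networks. *PNAS*, 2023.

[19] D. Kim, H. W. Chung. Rank-1 matrix completion with gradient descent and small random initialization. arXiv:2212.09396.

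[20] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. *ICLR*, 2021.

[21] J. Ma, S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. arXiv:2402.06756.

[22] Y. Ma, A. Olshevsky, V. Saligrama, C. Szepesvári. Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers. arXiv:1904.11608.

[23] S. Madhow, Y.-X. Wang. "Deep lifts": neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009.

[24] C. Mingard, G. Valle-Pérez, J. Skalse, A. Louis. Is SGD a Bayesian sampler? Well, almost. *JMLR*, 2021.

[25] A. Pakman, L. Kreimer, Y. Berchenko. Revisiting the volume hypothesis. arXiv:2606.31282.

[26] I. Palásti. On the connectedness of bichromatic random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1963.

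[27] K. Papagiannouli, D. Trevisan, G. P. Zitto. Beyond NNGP: large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925.

[28] A. Peleg, M. Hein. Bias of stochastic gradient descent or the architecture: disentangling the effects of overparameterization of neural networks. *ICML*, 2024.

[29] N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.

[30] S. Segert, N. Wycoff. A probabilistic basis for low-rank matrix learning. arXiv:2510.05447.

[31] J. Segura. Bounds for ratios of modified Bessel functions and associated Turán-type inequalities. *J. Math. Anal. Appl.*, 2011.

[32] M. Soltanolkotabi, D. Stöger, C. Xie. Implicit balancing and regularization: generalization and convergence guarantees for overparameterized asymmetric matrix sensing. *COLT*, 2023.

[33] N. Srebro, J. Rennie, T. Jaakkola. Maximum-margin matrix factorization. *NeurIPS*, 2004.

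[34] D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. arXiv:2106.15013.

[35] B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

[36] M.-C. Yue, A. M.-C. So. A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery. *Appl. Comput. Harmon. Anal.*, 2016.

## Appendix A. Proof of Theorem 1

Appendix A.1 gives a formula for the density, and Appendix A.2 isolates one singular value. Appendix A.3 proves the two bounds. Appendix A.4 records consequences used later.

### A.1 Reduction to Triangular Factors

Let $X=G_d\cdots G_1$, where $G_j$ has the shape of $W_j$ and independent standard Gaussian entries. Then $W$ has the law of $(\alpha/k)^{d/2}X$.

Gram–Schmidt on the rows gives $G_d=L_1O_1$, where $L_1$ is lower triangular and $O_1$ has orthonormal rows. The matrix $O_1G_{d-1}$ is again standard Gaussian and is independent of $G_d$. Iterating, as in [5, 6], shows that $X$ has the law of $LZ$, where $L=L_1\cdots L_{d-1}$. These factors are independent, and $Z$ is a standard Gaussian $m\times m'$ matrix.

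By Bartlett's decomposition, each $L_j$ has independent entries. Those below the diagonal are standard Gaussian, and $(L_j)_{ii}^2\sim\chi^2_{k-i+1}$. Hence $X$ has the density
$$F(X)=(2\pi)^{-mm'/2}\,\mathbb E\Big[\det(L)^{-m'}\exp\big(-\tfrac12\|L^{-1}X\|_F^2\big)\Big].\tag{3}$$
Since $k-m+1>m'$, we have $\mathbb E\det(L)^{-m'}<\infty$. Thus $F$ is finite, positive and continuous. The law of $X$ is invariant under left and right orthogonal transformations, so $F$ is a symmetric function of the singular values.

### A.2 Isolating One Singular Value

Fix a non-negative diagonal $(m-1)\times(m-1)$ matrix $S$. For $s>0$, let $F(s)$ be the value of (3) at the matrix $\operatorname{diag}(S,s)$ padded with zero columns. We impose no ordering between $s$ and the entries of $S$. Write
$$L_j=\begin{pmatrix}M_j&0\\ b_j^\top&\sqrt{q_j}\end{pmatrix},\qquad M=M_1\cdots M_{d-1},\qquad q_0:=\frac{s^2}{q_1\cdots q_{d-1}}.$$
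The lower left block of $L$ is $\sum_j\sqrt{q_1\cdots q_{j-1}}\;b_j^\top M_{j+1}\cdots M_{d-1}$. Block inversion gives
$$\|L^{-1}\operatorname{diag}(S,s)\|_F^2=\|M^{-1}S\|_F^2+\|w\|_2^2+q_0,\qquad w^\top=\sum_{j=1}^{d-1}\frac{b_j^\top(M_1\cdots M_j)^{-1}S}{\sqrt{q_j\cdots q_{d-1}}}.$$
Given the $M_j$ and $q=(q_1,\dots,q_{d-1})$, the vector $w$ is a centered Gaussian with covariance
$$C(q)=\sum_{j=1}^{d-1}\frac{B_j}{q_j\cdots q_{d-1}}.$$
The matrices $B_j\succeq0$ depend only on $S$ and $M_1,\dots,M_{d-1}$. Integrating out the $b_j$ turns $e^{-\|w\|_2^2/2}$ into $\det(I+C(q))^{-1/2}$. Define
$$T(q):=\mathbb E_{M_1,\dots,M_{d-1}}\Big[\det(M)^{-m'}e^{-\|M^{-1}S\|_F^2/2}\det(I+C(q))^{-1/2}\Big],$$
with $T=1$ if $m=1$. This function is positive and bounded, and it does not depend on $s$. Inserting the $\chi^2_{k-m+1}$ densities of the $q_j$ gives
$$F(s)=\text{const}\cdot\int T(q)\,e^{-q_0/2}\prod_{j=1}^{d-1}q_j^{a/2}e^{-q_j/2}\,\frac{dq_j}{q_j},\qquad a:=k-m-m'+1.\tag{4}$$

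Let $D_j=q_j\,\partial/\partial q_j$. The matrix $-D_jC$ is the sum of the first $j$ terms of $C$, so $0\preceq-D_jC\preceq C$. Therefore
$$D_j\log\det(I+C)^{-1/2}=\tfrac12\operatorname{Tr}\big((I+C)^{-1}(-D_jC)\big)\in\big[0,\tfrac{m-1}2\big].$$
This bound justifies differentiating $T$ under the expectation, and it yields $0\le D_j\log T\le(m-1)/2$. Since the factorization is wide,
$$\kappa_j(q):=a+2D_j\log T(q)\in\big[\tfrac k2+2(d-1),\ k\big].\tag{5}$$

### A.3 Integration by Parts

In this subsection, $\mathbb E$ refers to the probability measure proportional to the integrand of (4). The product $q_0q_1\cdots q_{d-1}=s^2$ is fixed. The integrand therefore decays doubly exponentially in $\max_j|\log q_j|$, which justifies all differentiations and integrations by parts below. Differentiating (4) gives
$$\psi:=-s\,\frac{\partial}{\partial s}\log F(s)=\mathbb E[q_0].$$

For $j\ge1$ we have $D_jq_0=-q_0$. With respect to $\prod_j dq_j/q_j$, the integrand has logarithmic $D_j$-derivative $(\kappa_j-q_j+q_0)/2$. Let $\Phi$ be $q_0^b$ times a monomial in the variables $q_l$ with $l\notin\{0,j\}$. Then $D_j\Phi=-b\Phi$, and integration by parts in $\log q_j$ gives
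$$\mathbb E[\Phi\,q_j]=\mathbb E\big[\Phi\,(q_0+\kappa_j-2b)\big].\tag{6}$$

**Lower bound on $\psi$.** Taking $\Phi=1$ and using (5) gives $\mathbb E[q_j]\le\psi+k$ for $j\ge1$. By concavity of the logarithm,
$$s^2=\exp\Big(\sum_{j=0}^{d-1}\mathbb E\log q_j\Big)\le\prod_{j=0}^{d-1}\mathbb E[q_j]\le\psi(\psi+k)^{d-1}.$$

**Upper bound on $\psi$.** For $1\le j\le d-1$, the polynomial $q_0(q_0+k/2)^{j-1}$ is a non-negative combination of powers $q_0^b$ with $b\le d-1$. For each such power, (5) gives $\kappa_j-2b\ge k/2$. Applying (6) term by term,
$$\mathbb E\big[q_0(q_0+\tfrac k2)^{j-1}q_j\cdots q_{d-1}\big]\ge\mathbb E\big[q_0(q_0+\tfrac k2)^{j}q_{j+1}\cdots q_{d-1}\big].$$
For $j=1$ the left side is $s^2$. We chain these inequalities and use the convexity of $u\mapsto u(u+k/2)^{d-1}$ on $[0,\infty)$:
$$s^2\ge\mathbb E\big[q_0(q_0+\tfrac k2)^{d-1}\big]\ge\psi(\psi+\tfrac k2)^{d-1}.$$

For $d=2$ and $m=m'=1$, these two inequalities reduce to bounds of a classical type on ratios of Bessel functions [31].

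Put $\tau=s^{2/d}$ and divide both inequalities by $\tau^d$. The definition of $g$ gives
$$g(\tau/k)\le\psi/\tau\le g(2\tau/k).$$
The corresponding coordinate of $W$ is $t=\alpha\tau/k$. Hence $\partial\Psi/\partial t=\frac d2\cdot\frac\psi t=\beta\,\psi/\tau$, which proves the theorem. ∎

### A.4 Consequences

Integrate Theorem 1 from the origin, one coordinate at a time. Using $g\le1$ and (2),
$$0\le\Psi(W)\le\beta R(W),\qquad\Psi(W)\le\beta(2/\alpha)^{d-1}\|W\|_F^2.\tag{7}$$
Let $\theta_\alpha:=g(\alpha^{-1/2})$, which tends to $1$ as $\alpha\to0$. Since $g(t/\alpha)\ge\theta_\alpha$ for $t\ge\sqrt\alpha$,
$$\Psi(W)\ge\beta\theta_\alpha\big(R(W)-m\sqrt\alpha\big).\tag{8}$$

## Appendix B. Proofs of Theorem 2 and Corollary 1

Put $R^*=R(W^*)$ and $\mathcal F_\epsilon=\{W:\mathcal L_{\rm train}(W)<\epsilon\}$. Then $\mathcal F_\epsilon=E_\epsilon+\mathcal K$, where $E_\epsilon\subset\mathcal K^\perp$ is an ellipsoid centered at the projection of $W^*$. Its diameter tends to zero with $\epsilon$. No constant in this appendix depends on $k$, $\nu$ or $\epsilon$.

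### B.1 Proof of Part (i)

The function $R$ is continuous and satisfies $R(W)\ge\|W\|_F^{2/d}$. By compactness and the uniqueness of the minimizer, there are $\gamma,\epsilon_0>0$ such that
$$R(W)\ge R^*+4\gamma\qquad\text{whenever }W\in\mathcal F_{\epsilon_0}\text{ and }\|W-W^*\|_F>\delta.$$
Choose $\rho>0$ such that $R\le R^*+\gamma$ within distance $2\rho$ of $W^*$. Decrease $\epsilon_0$ so that $E_{\epsilon_0}$ has diameter at most $\rho$. For $\epsilon\le\epsilon_0$, (7) gives
$$\mathcal P(\mathcal F_\epsilon)\ge c\,f(0)\operatorname{vol}(E_\epsilon)\,e^{-\beta(R^*+\gamma)},$$
where $c$ is the volume of a ball of radius $\rho$ in $\mathcal K$.

Since $\beta\ge k/\alpha\ge1/\alpha$, we have $\beta\theta_\alpha\ge1$ for small $\alpha$. Apply (8) and split $\beta\theta_\alpha R=(\beta\theta_\alpha-1)R+R$. The part of $\mathcal F_\epsilon$ at distance more than $\delta$ from $W^*$ then has prior mass at most
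$$f(0)\operatorname{vol}(E_\epsilon)\,e^{\beta\theta_\alpha m\sqrt\alpha-(\beta\theta_\alpha-1)(R^*+4\gamma)}\int_{\mathcal K}e^{-\|H\|_F^{2/d}}dH.$$
The factor $\operatorname{vol}(E_\epsilon)$ cancels in the ratio of the two masses. That ratio is at most
$$C\exp\Big(\beta\big[\theta_\alpha m\sqrt\alpha-\theta_\alpha(R^*+4\gamma)+R^*+\gamma\big]\Big).$$
The bracket tends to $-3\gamma$ as $\alpha\to0$. For sufficiently small $\alpha$, the ratio is therefore at most $Ce^{-2\gamma\beta}\le e^{-\gamma k/\alpha}$. ∎

### B.2 Proof of Part (ii)

**Lemma 1.** *Under the assumptions of part (ii), there is $\rho>0$ with the following property. For every wide $k$ and every $\nu$, some $W^\sharp\in W^*+\mathcal K$ satisfies*
$$f(W')\ge f(W)\qquad\text{whenever }\|W-W^*\|_F\le\rho\text{ and }\|W'-W^\sharp\|_F\le\rho.$$

*Proof.* We treat two ranges of $\alpha$ and take the smaller of the two radii obtained.

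**Small $\alpha$.** Choose $W^\sharp\in W^*+\mathcal K$ and $\gamma>0$ with $R(W^\sharp)\le R^*-3\gamma$. Choose $\rho$ so that on each ball, $R$ is within $\gamma$ of its value at the center. By (7) and (8),
$$\Psi(W')\le\beta(R^*-2\gamma),\qquad\Psi(W)\ge\beta\theta_\alpha(R^*-\gamma-m\sqrt\alpha).$$
Hence there is $\alpha_0>0$ such that $\Psi(W')\le\Psi(W)$ for all $\alpha\le\alpha_0$.

**The range $\alpha>\alpha_0$.** Let $W^*=Y\Sigma Z^\top$ be a singular value decomposition with $\Sigma$ of size $r\times r$. We claim that $\mathcal K^\perp=\operatorname{span}\{A_i\}$ contains no non-zero matrix of the form $YBZ^\top$.

For $r>1$ this is Definition 3. For $r=1$, a failure would mean $W^*\in\mathcal K^\perp$. Every $W\in W^*+\mathcal K$ would then satisfy $\langle W,W^*\rangle=\|W^*\|_F^2$, and so $s_1(W)\ge s_1(W^*)$. This would make $W^*$ a minimizer of $R$, contrary to assumption.

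By the claim, the map $H\mapsto Y^\top HZ$ from $\mathcal K$ to $\mathbb R^{r\times r}$ is onto. Fix $H\in\mathcal K$ with $Y^\top HZ=-I$. For small $\tau>0$, put $W^\sharp=W^*+\tau H$ and $\rho=\tau^2$. In an orthonormal basis extending the columns of $Y$,
$$W'W'^\top=\begin{pmatrix}(\Sigma-\tau I)^2+O(\tau^2)&O(\tau)\\O(\tau)&O(\tau^2)\end{pmatrix}.$$
The spectra of the diagonal blocks are separated by a constant. The off-diagonal blocks therefore move the eigenvalues by $O(\tau^2)$. It follows that
$$s_i(W')=s_i(W^*)-\tau+O(\tau^2)\quad(i\le r),\qquad s_i(W')=O(\tau)\quad(i>r).$$
Also $s_i(W)\ge s_i(W^*)-\tau^2$. For small $\tau$ and $i\le r$ we thus have
$$t_i(W^*)/2\le t_i(W')\le t_i(W)-c\tau.$$

Pass from $W$ to $W'$ one coordinate $t_i$ at a time and apply Theorem 1. The first $r$ coordinates lower $\Psi$ by at least
$$c\tau\beta\,g\big(t_1(W^*)/(2\alpha)\big)\ge c'\tau\beta\alpha^{1-d}.$$
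Here we used $\alpha>\alpha_0$ and the bound $g(z)\ge(z/(1+z))^{d-1}$, which follows from (2). The remaining coordinates raise $\Psi$ by at most
$$\sum_{i>r}\beta\int_0^{t_i(W')}(2t/\alpha)^{d-1}dt\le C\tau^2\beta\alpha^{1-d}.$$
Fixing a sufficiently small $\tau\le c'/C$ gives $\Psi(W')\le\Psi(W)$ for all $\alpha>\alpha_0$. ∎

Now let $\delta\le\rho/2$, and let $G=\{W\in\mathcal F_\epsilon:\|W-W^*\|_F\le\delta\}$. Take a maximal $3\delta$-separated set $\{H_l\}$ in the ball of radius $\rho/2$ about the origin of $\mathcal K$. By volume comparison, it has at least $(\rho/(6\delta))^N$ points.

The sets $G+(W^\sharp-W^*)+H_l$ are disjoint subsets of $\mathcal F_\epsilon$. By Lemma 1, each has prior mass at least $\mathcal P(G)$. Hence $\mathcal P_\epsilon(G)\le(6\delta/\rho)^N$. For $\delta>\rho/2$ this bound is trivial. ∎

### B.3 Proof of Corollary 1

Cai and Zhang [9] prove that under the stated RIP, every matrix of rank at most $r$ is the unique nuclear norm minimizer given its measurements. We pass from the nuclear norm to $R$ by the standard null space argument [16, 36].

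Let $H\in\mathcal K$ be non-zero, and let $H_r$ be a best rank $r$ approximation of it. The matrices $H_r$ and $H_r-H$ have the same measurements, so
$$\sum_{i\le r}s_i(H)<\sum_{i>r}s_i(H).$$
In particular $s_r(H)>0$. Multiplying by $s_r(H)^{2/d-1}$ and using $2/d\le1$ gives $\sum_{i\le r}t_i(H)<\sum_{i>r}t_i(H)$. Applying (1) to $W^*$ and $-H$,
$$R(W^*+H)\ge R^*-\sum_{i\le r}t_i(H)+\sum_{i>r}t_i(H)>R^*.$$
So Theorem 2(i) applies. The condition $\nu=o(k^{-1/d})$ means that $\alpha\to0$. ∎

## Appendix C. Proof of Theorem 3

Appendix C.1 analyzes the escape from the origin. Appendix C.2 treats positive rank one trajectories, and Appendix C.3 combines the two.

Changing the signs of rows of $W_2$ and columns of $W_1$ preserves $\mathcal P$. It maps the dynamics to the dynamics for the correspondingly signed target. We may therefore assume that $W^*=xy^\top$ with $x,y$ positive.

Stack $W_2$ above $W_1^\top$ to form $\Theta\in\mathbb R^{(m+m')\times k}$. Put $h=2\eta/n$, $E=P_\Omega(W^*-W_2W_1)$ and $J(\Theta)=\frac12\|E\|_F^2$. One step of gradient descent is
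$$\Theta^+=\Theta-h\nabla J(\Theta)=(I+hS(\Theta))\Theta,\qquad S(\Theta)=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}.$$
Write the initialization as $\sqrt\nu\,\bar\Theta$, where the law of $\bar\Theta$ does not depend on $\nu$.

### C.1 Escape from the Origin

The matrix $S_0=S(0)$ is symmetric and entrywise non-negative. It is irreducible because $\Omega$ is connected. By Perron–Frobenius, its top eigenvalue $\lambda>0$ is simple and has a positive unit eigenvector $e$. The other eigenvalues lie in $[-\lambda,\lambda-\Delta]$ for some $\Delta\in(0,2\lambda]$. Set
$$\zeta=\tfrac12\min_ie_i,\qquad\rho^2=\zeta\Delta/8,$$
and assume $h\le1/(2\lambda)$.

Let $A=\|e^\top\Theta\|_2$ and $B=\|(I-ee^\top)\Theta\|_F$. Say that $\Theta$ is *aligned* if $A>0$ and $B\le\zeta A$. In that case $\|\Theta\|_F\le2A$.

Suppose $\Theta$ is aligned and $\|\Theta\|_F\le\rho$. Then $\|S(\Theta)-S_0\|_{\rm op}\le\rho^2$, so $0\preceq I+hS(\Theta)\preceq2I$. Moreover,
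$$A^+\ge(1+h\lambda-2h\rho^2)A\ge\big(1+h(\lambda-\Delta/8)\big)A,$$
$$B^+\le\big(1+h(\lambda-\Delta)\big)B+2h\rho^2A\le\zeta\big(1+h(\lambda-3\Delta/4)\big)A.$$
Thus $\Theta^+$ is aligned, and $A$ grows by a fixed factor greater than one.

The product of the two largest singular values is submultiplicative. Weyl's inequality and the AM–GM inequality therefore give
$$s_1(\Theta^+)s_2(\Theta^+)\le\big(1+h(\lambda-\Delta/4)\big)^2s_1(\Theta)s_2(\Theta).$$
So $s_1s_2/A^2$ shrinks by a fixed factor at each such step.

Almost surely $e^\top\bar\Theta\ne0$. Fix such a $\bar\Theta$. For some $l_0$, the matrix $(I+hS_0)^{l_0}\bar\Theta$ satisfies $B<\zeta A$. The iterate $\Theta^{(l_0)}$, divided by $\sqrt\nu$, converges to this matrix as $\nu\to0$. Hence for small $\nu$, the iterate $\Theta^{(l_0)}$ is aligned and has norm $O(\sqrt\nu)$.

Let $l_\nu$ be the first later time at which the norm exceeds $\rho$. It is finite because $A$ grows geometrically. It tends to infinity as $\nu\to0$ because the norm at most doubles in each step. Consequently $\Theta^{(l_\nu)}$ is aligned, has norm in $[\rho,2\rho]$, and satisfies $s_2(\Theta^{(l_\nu)})\to0$.

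Every limit point of $\Theta^{(l_\nu)}$ as $\nu\to0$ therefore has the form $\theta w^\top$, with $\|w\|_2=1$ and $e^\top\theta\ge\rho/2$. Alignment gives $\theta_i\ge(e_i-\zeta)\,e^\top\theta$. Hence
$$\zeta\rho/2\le\theta_i\le2\rho\qquad\text{for all }i.\tag{9}$$
These bounds do not depend on $h$ or $k$.

### C.2 Positive Rank One Trajectories

The trajectory from $\theta w^\top$ keeps the same $w$. Write $\theta=(u,v)$, so that $W=uv^\top$. Put $a_i=u_i/x_i$ and $b_j=y_j/v_j$. Since
$$x_iy_j-u_iv_j=x_iv_j(b_j-a_i)=y_ju_i(1/a_i-1/b_j),$$
the updates are
$$a_i^+=a_i+h\sum_{j:(i,j)\in\Omega}v_j^2(b_j-a_i),\qquad\frac1{b_j^+}=\frac1{b_j}+h\sum_{i:(i,j)\in\Omega}u_i^2\Big(\frac1{a_i}-\frac1{b_j}\Big).\tag{10}$$

By (9), all $a_i$ and $b_j$ start in $[1/K,K]$, for some $K$ depending only on $x,y,\Omega$. Assume $hK^2\max(\|x\|_2^2,\|y\|_2^2)\le1$. The updates (10) are then convex combinations, so these bounds persist.

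Decrease $h$ further so that
$$J(\Theta^+)\le J(\Theta)-\tfrac h2\|\nabla J(\Theta)\|_F^2\quad\text{whenever }\|\Theta\|_F\le K(\|x\|_2+\|y\|_2)+1.\tag{11}$$
This is possible uniformly in $k$, because the gradient and Hessian of $J$ are bounded in terms of $\|\Theta\|_F$ and $W^*$ alone. The conditions imposed on $h$ so far define $\eta_0$.

By (11) and compactness, the trajectory has a limit point $\Theta^*$ that is a critical point, with all $a_i,b_j\in[1/K,K]$. At this point, (10) makes each $a_i$ a weighted mean of its neighbors $b_j$. It also makes each $b_j$ a weighted harmonic mean of its neighbors $a_i$. All the weights are positive.

So every neighbor of a vertex with maximal value has that same value. By connectivity, all the values are equal. Thus $u_iv_j=x_iy_j$ for all $i,j$, and the factorized matrix at $\Theta^*$ is $W^*$.

### C.3 Convergence of Nearby Trajectories

We use the argument of [1]. The function $J$ is a polynomial and $J(\Theta^*)=0$. The Łojasiewicz inequality gives $c>0$ and $\omega\in(0,1)$ such that $\|\nabla J\|_F\ge cJ^{1-\omega}$ on a ball about $\Theta^*$ of radius at most one. Within this ball, (11) and concavity imply
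$$J(\Theta)^\omega-J(\Theta^+)^\omega\ge\tfrac{c\omega}2\|\Theta^+-\Theta\|_F.$$

Summing, a trajectory from a point $\Theta$ sufficiently close to $\Theta^*$ stays in the ball and has total length at most $2J(\Theta)^\omega/(c\omega)$. It converges to a critical point in the ball. That point has $J=0$ by the Łojasiewicz inequality, and it tends to $\Theta^*$ as $\Theta\to\Theta^*$.

Take any sequence $\nu\to0$, and pass to a subsequence along which $\Theta^{(l_\nu)}\to\theta w^\top$. The trajectory from $\theta w^\top$ enters any given open neighborhood of its limit point $\Theta^*$ after finitely many steps. By continuity, so does the trajectory from $\Theta^{(l_\nu)}$, for all small $\nu$ in the subsequence.

Along this subsequence, gradient descent therefore eventually converges to zero loss, and its limiting factorized matrix tends to $W^*$. Since the sequence was arbitrary, the same holds as $\nu\to0$, for almost every $\bar\Theta$. This implies the theorem. ∎

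## Appendix D. Proof of Theorem 4

In (c), the graph $\Omega$ is connected. In (a) and (b) it is connected with probability tending to one, because the connectivity threshold of the random bipartite graph is $\log(m)/m$ [26]. In all three cases $W^*$ has no zero entries, almost surely. So Theorem 3 applies, and it remains to bound $V_d$.

### D.1 Gaussian Factors

Suppose $W^*$ minimizes the nuclear norm. By the usual optimality condition (see, e.g., [11]), some subgradient $Y$ of the nuclear norm at $W^*$ is supported on $\Omega$. It satisfies $\|Y\|_{\rm op}\le1$ and $Yy/\|y\|_2=x/\|x\|_2$. Each row of $Y$ has norm at most one, so Cauchy–Schwarz gives
$$x_i^2\le\frac{\|x\|_2^2}{\|y\|_2^2}\,Q_i\quad\text{for all }i,\qquad Q_i:=\sum_{j:(i,j)\in\Omega}y_j^2.\tag{12}$$

Since $c<2+\sqrt2$, we can fix $\kappa>1$ such that $c_*:=c\,(1-(1+\kappa^2)^{-1/2})<1$. With probability tending to one, $\|x\|_2^2\le\kappa\|y\|_2^2$.

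There is $c_\kappa>0$ such that $\Pr(x_i^2>u)\ge c_\kappa e^{-\kappa u/2}$ for all $u\ge0$. Given $y$, the events $\{x_i^2>\kappa Q_i\}$ are independent. Each has probability at least
$$c_\kappa\prod_{j=1}^m\Big(1-p\big(1-e^{-\kappa^2y_j^2/2}\big)\Big)=m^{-c_*+o(1)}.$$
The equality holds in probability over $y$. It follows from the law of large numbers, since $mp^2\to0$ and $\mathbb E\,e^{-\kappa^2y_j^2/2}=(1+\kappa^2)^{-1/2}$.

As $c_*<1$, one of these $m$ events occurs with probability tending to one. Then (12) fails, so $W^*$ is not a minimizer. Theorem 2(ii) gives the claim for (a).

### D.2 A Bound for Barely Observed Rows

**Lemma 2.** *For every $d\ge2$ and $\xi\in(0,1)$ there are $\gamma>0$ and $m_0$ with the following property. Let $m=m'\ge m_0$ and $N\ge m^2/2$. Let $a$ be a unit vector and $D=I-\frac12aa^\top$. Assume that*

- *$\|\mathcal A(DZ)\|_2\le\|\mathcal A(Z)\|_2$ for all $Z$, and*
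- *some $W^\sharp\in W^*+\mathcal K$ satisfies $\|a^\top W^\sharp\|_2\le\gamma$.*

*Then for all wide $k$ and all $\nu,\epsilon>0$,*
$$\mathcal P_\epsilon\big(\|W\|_F\le2\ \text{ and }\ \|a^\top W\|_2\ge\xi\big)\le e^{-m}.$$

*Proof.* Let $G\subset\mathcal F_\epsilon$ be the event in question. Set
$$\omega=\frac{3\xi^2}{16d},\qquad c=\frac12\int_0^\omega(t/6)^{d-1}dt,\qquad\gamma=c^{d/2}<1,\qquad\Lambda=\beta\,g(6/\alpha).$$

**Case 1: $\Lambda\ge2m/c$.** Map $W\in G$ to
$$W'=W^\sharp+D(W-W^\sharp)=DW+\tfrac12aa^\top W^\sharp.$$
This affine map is injective and has Jacobian determinant $2^{-m}$. By the first assumption, it sends $G$ into $\mathcal F_\epsilon$.

We have $(DW)^\top DW=W^\top W-\frac34W^\top aa^\top W$. By interlacing, $t_{i+1}(W)\le t_i(DW)\le t_i(W)$. The intervals $[t_i(DW),t_i(W)]$ thus have disjoint interiors. Taking traces,
$$\sum_i\big(t_i(W)^d-t_i(DW)^d\big)=\tfrac34\|a^\top W\|_2^2\ge\tfrac34\xi^2.$$
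Since $t_i(W)^{d-1}\le4$, the intervals have total length at least $\omega$. Theorem 1, the monotonicity of $g$, and (2) now give
$$\Psi(W)-\Psi(DW)\ge\beta\int_0^\omega g(t/\alpha)\,dt\ge\Lambda\int_0^\omega(t/6)^{d-1}dt=2c\Lambda.$$

All $t_i(W')$ and $t_i(DW)$ are at most $3$. Theorem 1 and (1) therefore give
$$\Psi(W')-\Psi(DW)\le\Lambda\,R\big(\tfrac12aa^\top W^\sharp\big)\le\Lambda\gamma^{2/d}=c\Lambda.$$
Hence $f(W')\ge e^{c\Lambda}f(W)$. By change of variables, $\mathcal P(\mathcal F_\epsilon)\ge2^{-m}e^{c\Lambda}\mathcal P(G)$. So $\mathcal P_\epsilon(G)\le2^me^{-2m}\le e^{-m}$.

**Case 2: $\Lambda<2m/c$.** Put $z=6/\alpha$. Then $zg(z)=12\Lambda/(dk)\le3/c$, because $dk\ge8m$. By (7) and (2), every $W'$ with $\|W'\|_F\le4$ satisfies
$$\Psi(W')\le16\beta z^{d-1}=16\Lambda\big(1+zg(z)\big)^{d-1}\le Cm,$$
where $C$ depends only on $d$ and $\xi$.

Map $W\in G$ to $W'=W+P_{\mathcal K}W$. This map is injective, preserves the training loss, and has Jacobian determinant $2^N$. Also $\|W'\|_F\le4$, so
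$$f(W')\ge e^{-Cm}f(0)\ge e^{-Cm}f(W).$$
Thus $\mathcal P_\epsilon(G)\le e^{Cm}2^{-m^2/2}$. This is at most $e^{-m}$ once $m_0$ is large enough. ∎

### D.3 Power Law Rows and Missing Block

In both cases we take $W^\sharp=P_\Omega W^*$. Since $\|W^*\|_F=1$, the event $\|W-W^*\|_F\le1-\xi$ implies $\|W\|_F\le2$.

**Case (b).** We have $\mathbb E\|W^\sharp\|_F^2=p$ and $\mathbb E[n]=pm^2$. By Markov's inequality, $\|W^\sharp\|_F$ and $n/m^2$ tend to zero in probability.

Choose $i_0$, depending only on $\xi$, such that $\sum_{i\le i_0}i^{-2}\ge(1-\xi/2)^2\pi^2/6$. The first $i_0$ rows of $W^*$ then have Frobenius norm at least $1-\xi/2$. If $\|W-W^*\|_F\le1-\xi$, one of the first $i_0$ rows of $W$ must have norm at least $\xi':=\xi/(2\sqrt{i_0})$.

Apply Lemma 2 with $\xi'$ in place of $\xi$, taking $a$ to be each of the first $i_0$ standard basis vectors. The matrix $D$ halves one row, so the first assumption holds. The other assumptions hold with probability tending to one. A union bound gives $V_d(1-\xi)\le i_0e^{-m}$.

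**Case (c).** Let $a$ be obtained from $x$ by zeroing its first $\ell$ entries and normalizing. Then $D$ leaves the first $\ell$ rows of any matrix unchanged. It acts as a contraction on the rest of each column. So the first assumption of Lemma 2 holds. Moreover,
$$N=(m-\ell)^2,\qquad\|a^\top W^\sharp\|_2\le\sqrt{\ell/m}\to0,\qquad\|a^\top W^*\|_2=\sqrt{1-\ell/m}\to1.$$
For large $m$, the event $\|W-W^*\|_F\le1-\xi$ therefore implies $\|a^\top W\|_2\ge\xi/2$. Lemma 2 with $\xi/2$ in place of $\xi$ gives $V_d(1-\xi)\le e^{-m}$. ∎
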